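# SEED2SORT: SORTING WITH A STATIC INDEX AND log log log n RANDOM BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much randomness is needed to turn a static index into a sorting algorithm. Suppose that the index is built in time $\mathcal O(nC(n))$ and answers rank queries in time $\mathcal O(Q(n))$, and let $U=1+C(n)+Q(n)$. Index2Sort sorts in expected time $\mathcal O(nU)$ after a random shuffle, and no pseudorandom generator can reduce its seed to $\log\log n-1$ bits. We give an algorithm, Seed2Sort, that uses $r$ random bits and sorts every input in expected time
$$\mathcal O\big(nU(1+2^{-r}\log\log n)\big).$$
We prove a matching lower bound for every $r$ when the index is an opaque box. Hence $\log\log\log n\pm\mathcal O(1)$ random bits are necessary and sufficient for a reduction with constant overhead. The main tool is a general scheduler for independent subproblems, under which runs with different seeds almost never fail on the same part of the input.

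## 1 INTRODUCTION

A static index answers rank queries on an array that is already sorted. Index2Sort (Anonymous) shows that such an index can also do the sorting. It shuffles the input, sorts one half recursively, indexes that half, and uses the index to bucket the other half. Its expected cost is a constant number of index operations per key. Without randomness, exponential search trees (Andersson & Thorup, 2007) give a reduction that is slower by a factor of $\log\log n$.

The shuffle consumes $\Theta(n\log n)$ random bits. The usual remedy is limited independence, with seeds of length $\mathcal O(\log n)$ or $\mathcal O(\log\log n)$ (Karloff & Raghavan, 1993; Naor & Naor, 1993). This approach cannot go further: for any list of $\frac12\log n$ shuffles, a single input makes Index2Sort take $\Omega(n\log n)$ time with all of them (Proposition 3.3).

We therefore ask two questions. (1) Does every reduction with constant overhead need about $\log\log n$ random bits? (2) What is the best overhead with a given number of bits?

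The answer to the first question is no: exponentially fewer bits suffice. The answer to the second is $\Theta(1+2^{-r}\log\log n)$. Since a deterministic algorithm can run all $2^r$ seeds side by side, $r$ bits can save at most a factor of $2^r$. We show that this whole saving is attainable until the overhead becomes constant.

We make the following contributions.

- **Optimal trade-off**: We prove matching upper and lower bounds for every number of random bits. The upper bound counts all computation. The lower bound counts only comparisons and index operations.
- **One algorithm for every source**: Seed2Sort has $n^{\Omega(1)}$ seeds, and on any input fewer than $\log\log n$ of them are slow. Its guarantee depends only on the min-entropy of the seed, which it does not need to know.
- **A general scheduler**: We construct $M$ deterministic strategies for independent jobs whose excess losses, beyond a small tolerance, add up to at most that of one completely defeated strategy.

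Section 2 fixes the model. Section 3 gives the algorithm and the theorems. Sections 4 and 5 cover related work and limitations, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 PRELIMINARIES

Logarithms have base two, and $[m]=\{1,\dots,m\}$. We assume throughout that $n$ is sufficiently large.

**Sorting.** The input $\boldsymbol x$ consists of $n$ keys from a totally ordered set. Ties are broken by input position. A *$t$-block* is the set of keys with ranks in $((j-1)t,jt]$ for some $j$. The *$t$-partition* lists the $t$-blocks in increasing order, with the keys of each block in input order. It depends only on the input, however it is computed.

**Indexing.** An index on a sorted array of length $m$ is built in time $\mathcal O(mC(m))$. In time $\mathcal O(Q(m))$ it reports how many entries are smaller than a given key. These bounds are deterministic and worst-case, and $C,Q$ are non-decreasing. We write $U=1+C(n)+Q(n)$.

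**Opaque Algorithms.** An *opaque* algorithm learns about keys only by comparing them, building indexes on arrays of them, and querying these indexes with them. On every run, each indexed array must be sorted and the output must be correct. All other computation takes place on a RAM with $\mathcal O(\log n)$-bit words.

For lower bounds we use the *$L$-cost*, where $L$ is a positive integer. A comparison costs $1$, building an index on $m$ keys costs $m$, a query costs $L$, and everything else is free. This corresponds to $U=\Theta(L)$.

## 3 METHOD: SEED2SORT

### 3.1 Algorithm of Seed2Sort

Seed2Sort is a deterministic algorithm that receives the input and a seed $a\in[M]$. It refines the input through block sizes
$$s\approx\sqrt n,\qquad g=(\log n)^{3+o(1)},\qquad b\approx\sqrt{\log n},\qquad 1.$$
Taking the square root of the block size costs $\mathcal O(nU)$ deterministically, which handles steps ① and ③ of Algorithm 1.

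Steps ② and ④ apply a procedure to every block. The procedure needs an *option*: a hash function that selects splitters in ②, and a shuffle in ④. A random option would be fast on average, but we cannot afford to draw one. Instead, we divide the blocks into *groups* and process each group according to a *plan*, a short string that prescribes an option for each block.

**Algorithm 1** Seed2Sort

```
function SEED2SORT(x, a)
    compute the s-partition deterministically                 ①
    SCHEDULE(a, split an s-block into g-blocks by sampling)   ②
    compute the b-partition deterministically                 ③
    SCHEDULE(a, sort a b-block by Index2Sort)                 ④

function SCHEDULE(a, procedure)
    V ← ∅
    for each group G, in an order determined by a
        u ← a plan owned by a that beats every plan in V
        run the procedure on the blocks of G according to u
        list all plans that are bad for G
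        add those owned by other seeds to V
```

Plans have three properties.

1. Few plans are *bad* for a group, that is, noticeably slower than random options. They can be listed cheaply once the group has been processed.
2. Each plan that is played has an *owner*, which is a seed. Between two plans with different owners, exactly one *beats* the other.
3. Given a short list of plans owned by other seeds, a seed can compute a plan of its own that beats them all.

The relation "beats" has nothing to do with the quality of a plan. Its only role is to be antisymmetric.

### 3.2 Theorems on Complexity of Seed2Sort

**Main Theorem.** The $\log\log n$ penalty is paid once and is divided among all seeds.

**Theorem 3.1.** *There is a constant $\gamma>0$ such that the following holds with $M=2^{\lfloor\gamma\log n\rfloor}$. For every input of length $n$, there are weights $w_1,\dots,w_M\ge0$ with $\sum_a w_a\le1$ such that Seed2Sort with seed $a$ sorts the input in time*
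$$\mathcal O\big(nU(1+w_a\log\log n)\big).$$

The proof is in Appendix A.1, and the idea is as follows. Suppose that seed $a$ visits group $G$ before $G'$, that seed $a'$ visits $G'$ before $G$, and that both seeds play bad plans on both groups. Let $u$ be the plan of $a$ on $G'$, and let $v$ be the plan of $a'$ on $G$. Seed $a$ has already listed the bad plans of $G$ when it chooses $u$, so $u$ beats $v$. By symmetry $v$ beats $u$, a contradiction.

The groups on which both seeds fail therefore form a common subsequence of the two visiting orders. We choose orders whose common subsequences are short. The failures of different seeds are then almost disjoint, although only one seed is ever run.

**Optimality.** The next theorem matches Theorem 3.1 (Appendix A.2).

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$ and let $1\le L\le(\log n)^{1-\varepsilon}$. The following hold with constants depending only on $\varepsilon$.*

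1. *For any $k<2^n$ deterministic opaque algorithms, there is an input on which each has $L$-cost $\Omega(nL(1+k^{-1}\log\log n))$.*
2. *If an opaque algorithm flips at most $r$ fair coins in expectation on every input, then on some input its expected $L$-cost is $\Omega(nL(1+2^{-r}\log\log n))$.*

**Pseudorandom Shuffles.** Replacing the shuffle of Index2Sort cannot give Theorem 3.1 (Appendix A.3).

**Proposition 3.3.** *Consider Index2Sort with equal halves and MergeSort on its buckets. For any list of at most $\frac12\log n$ shuffles, there is an input on which it takes $\Omega(n\log n)$ time with every shuffle in the list, whatever the index.*

**A General Scheduling Theorem.** The scheduler does not depend on sorting. Consider $T$ jobs and $N$ options. Job $i$ has a hidden loss table $c_i:[N]\to[0,1]$, fixed in advance, with mean $\mu_i$. A *strategy* repeatedly selects an unprocessed job $i$ and an option $\omega$, pays $c_i(\omega)$, and then sees all of $c_i$.

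**Theorem 3.4.** *Let $N,M,1/\delta\ge2$ be powers of two. There are a power of two $T=(NM/\delta)^{\mathcal O(1)}$ and $M$ deterministic strategies for $T$ jobs with the following property. For all loss tables, there are $w_a\ge0$ with $\sum_a w_a\le1$ such that the options $\omega_{a,i}$ chosen by strategy $a$ satisfy*
$$\frac1T\sum_i c_i(\omega_{a,i})\le\frac1T\sum_i\mu_i+3\delta+w_a .$$
*Each strategy is computed uniformly with $(NM/\delta)^{\mathcal O(1)}$ arithmetic operations.*

The proof is in Appendix B. The total weight $1$ is essentially optimal, since any one deterministic strategy can be made to pay $1$ on every job while $\mu_i=1/N$. The freedom to order the jobs is essential. If all strategies used the same fixed order, all could be made to pay $1$ on every job while $\mu_i\le M/N$.

### 3.3 Derived Computational Guarantees for Seed2Sort

| Algorithm | Randomness | Expected time on the worst input |
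|---|---|---|
| Index2Sort | uniform shuffle | $\mathcal O(nU)$ |
| Index2Sort | at most $\log\log n-1$ bits | $\Omega(n\log n)$ |
| Exponential search tree | none | $\mathcal O(nU\log\log n)$ |
| Seed2Sort | $r$ bits, or min-entropy $r$ | $\mathcal O(nU(1+2^{-r}\log\log n))$ |
| Seed2Sort | $\lceil\log\log\log n\rceil$ bits | $\mathcal O(nU)$ |

Table 1: Randomness and time for sorting with a static index.

**The Trade-off.** Choose the seed uniformly from $[\min(2^r,M)]$ and average the bound of Theorem 3.1. Together with Theorem 3.2(2), this shows that the optimal expected $L$-cost with $r$ bits is
$$\Theta\big(nL(1+2^{-r}\log\log n)\big).$$
In particular, cost $\mathcal O(nL)$ is attainable exactly when $r\ge\log\log\log n-\mathcal O(1)$.

**Weak Sources.** If every seed has probability at most $2^{-r}$, then $\mathbb E[w_a]\le2^{-r}$. An unknown source on $[M]$ with min-entropy $r$ thus gives the same bound as $r$ fair coins.

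**Few Slow Seeds.** Fewer than $k$ seeds have $w_a>1/k$. The $k$-th slowest seed therefore takes time $\mathcal O(nU(1+k^{-1}\log\log n))$, which Theorem 3.2(1) shows to be optimal for all $k\le M$ simultaneously. With a uniform seed in $[M]$, the time is $\mathcal O(nU)$ with probability $1-n^{-\Omega(1)}$.

## 4 RELATED WORK

### 4.1 From Static Indexes to Sorting

The closest work is Index2Sort, whose analysis builds on Samplesort (Frazer & McKellar, 1970). We use it as a subroutine. The upper bound for $r=0$ follows from exponential search trees (Andersson & Thorup, 2007), and Lemma A.1 is a batched form of one level of those trees. Turkcan (2026) uses a related deterministic reduction to sort $X+Y$.

Mehlhorn et al. (1990) prove a $\Theta(n\log\log n)$ bound for an online game of inserting leaves and rebuilding subtrees. We need an analogous bound for offline opaque algorithms, so we include a proof (Lemma A.4). It moves keys down a tree, as does the comparison adversary of Brodal et al. (1996). Our subject is the range between the deterministic and the fully randomized reductions.

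### 4.2 Randomness as a Resource

Karloff & Raghavan (1993) run Quicksort with $\mathcal O(\log n)$ random bits. Trade-offs involving randomness are known for routing (Krizanc et al., 1988) and communication (Canetti & Goldreich, 1993). Enumerating seeds is the standard way to prove lower bounds of this kind, and our version for expected coin counts follows Levin's (1973) universal search. Goldreich & Wigderson (2002) extract randomness from the input and obtain guarantees for most inputs. Our plans also depend on the input, but the guarantee covers every input. Reusing a seed after making an intermediate result independent of it is an idea familiar from Saks & Zhou (1999).

Choosing the order of the jobs is the defining feature of self-directed learning (Goldman & Sloan, 1994). The scheduler combines three known objects:

- Reed–Solomon codes concatenated with a pairwise independent code, decoded by the method of Sudan (1997), as in Sudan et al. (2001);
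- tournaments in which every small set is beaten by some vertex (Erdős, 1963), for which we adapt the majority-row construction of Blass & Rossman (2005);
- permutations with short common subsequences (Beame et al., 2009).

To our knowledge, their use to make the failures of different seeds disjoint is new.

## 5 LIMITATIONS AND FUTURE WORK

The polynomial in Theorem 3.4 has a large degree, so Seed2Sort is not practical, and we report no experiments. It would be useful to know how few jobs suffice.

Our upper bound needs index guarantees that hold for every array and query. A randomized index with such guarantees in expectation also works, if its own coins are not counted. We do not cover guarantees that assume a data distribution. Our lower bound concerns opaque algorithms and says nothing about algorithms that compute with the digits of the keys.

## 6 CONCLUSION

With $r$ random bits, the optimal overhead of sorting through an opaque static index is $\Theta(1+2^{-r}\log\log n)$. The guarantee of Index2Sort can thus be kept with $\lceil\log\log\log n\rceil$ random bits, exponentially fewer than any pseudorandom shuffle needs.

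## REFERENCES

A. Andersson and M. Thorup. Dynamic ordered sets with exponential search trees. *JACM*, 2007.

Anonymous. Index2Sort: Sorting algorithm using static index data structure. Manuscript under review.

P. Beame, E. Blais, and D.-T. Huynh-Ngoc. Longest common subsequences in sets of permutations. arXiv preprint, 2009.

A. Blass and B. Rossman. Explicit graphs with extension properties. *Bulletin of the EATCS*, 2005.

M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *JCSS*, 1973.

G. Brodal, S. Chaudhuri, and J. Radhakrishnan. The randomized complexity of maintaining the minimum. *Nordic J. Computing*, 1996.

R. Canetti and O. Goldreich. Bounds on tradeoffs between randomness and communication complexity. *Computational Complexity*, 1993.

P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 1963.

W. Frazer and A. McKellar. Samplesort: A sampling approach to minimal storage tree sorting. *JACM*, 1970.

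S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.

O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.

H. Karloff and P. Raghavan. Randomized algorithms and pseudorandom numbers. *JACM*, 1993.

D. Krizanc, D. Peleg, and E. Upfal. A time-randomness tradeoff for oblivious routing. *STOC*, 1988.

L. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.

K. Mehlhorn, S. Näher, and M. Rauch. On the complexity of a game related to the dictionary problem. *SIAM J. Computing*, 1990.

J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Computing*, 1993.

R. Roth and G. Ruckenstein. Efficient decoding of Reed–Solomon codes beyond half the minimum distance. *IEEE Trans. Information Theory*, 2000.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

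M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.

M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.

M. K. Turkcan. Sorting $X+Y$ in sublogarithmic time per output on the real RAM. arXiv:2612.23732, 2026.

## A PROOFS

### A.1 Proof of Theorem 3.1

Pad the input with copies of its maximum so that $n$ is a power of two. Let $\lambda$, $p$ and $s$ be the least powers of two that are at least $\log\log n$, $\lambda^2\log n$ and $\sqrt n$, respectively. Let $g=p^3\lambda^2$, and let $b$ be the largest power of two at most $\sqrt{\log n}$. Then $b\le g\le s$ and $g\le b^9$. No index below has more than $s$ keys, so the padding does not affect $U$.

We use two routines.

**Distribute.** Given a sorted list $S$ and a disjoint list $Y$ in input order, we find the rank in $S$ of every key of $Y$ in time $\mathcal O((|S|+|Y|)U)$. Build an index on $S$ and query each key. To break ties, keep one pointer in each run of equal values of $S$. Queries with that value arrive in increasing order, so the pointer only advances.

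**Finish.** Suppose that $y$ keys have been cut into $\mathcal O(y)$ bins of consecutive ranks, with the bins in increasing order. Suppose also that each bin is sorted or has at most $4t$ keys. Then we obtain the $t$-partition in time $\mathcal O(y)$. Indeed, an unsorted bin contains $\mathcal O(1)$ block boundaries, which linear-time selection finds (Blum et al., 1973). We label each key with its block and collect the keys in input order.

**Lemma A.1.** *Let $t\le y\le t^2$ be powers of two. The $t$-partition of $y$ keys given in input order is computable deterministically in time $\mathcal O(yU)$. Consequently, any $y\le s$ keys given in input order can be sorted deterministically in time $\mathcal O(yU\lambda)$.*

*Proof.* Read the keys in batches of $t$. Keep the keys read so far in ordered bins with sizes in $[t,2t]$, starting with the first batch as a single bin. Distribute each later batch using the bin minima, sending keys below all minima to the first bin. There are at most $y/t\le t$ bins, so this costs $\mathcal O(tU)$.

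Every bin now has at most $3t$ keys. Split those with more than $2t$ keys at the median. There are at most $y/t$ splits in total, each costing $\mathcal O(t)$. After the last batch, apply Finish.

To sort, pad to a power of two and repeat with $\log t=\lceil\frac12\log y\rceil$. After $\mathcal O(\lambda)$ rounds the blocks have size at most two. □

The next two lemmas describe the procedures of steps ② and ④. In both, the loss table depends only on the block and its input order.

**Lemma A.2.** *There is a procedure with $N=p^3$ options that splits an $s$-block into its $g$-blocks. Each $s$-block has a loss table $c:[N]\to[0,1]$ with mean at most $2/\lambda$ such that option $\omega$ takes time $\mathcal O(sU(1+\lambda c(\omega)))$. After a one-time preprocessing of cost $o(n)$, the procedure also outputs all of $c$ within this time.*

*Proof.* **Options.** Name the keys of the block $0,\dots,s-1$ in input order. Let $P_j\in\mathbb F_p[X]$ have the binary digits of $j$ as coefficients. Fix $Z\subset\mathbb F_p$ with $|Z|=p/\lambda$. The option $\omega=(\xi,\alpha,\beta)\in\mathbb F_p^3$ selects the sample
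$$S_\omega=\{j:\alpha P_j(\xi)+\beta\in Z\}.$$
We tabulate all these sets and their sizes in time $s(\log n)^{\mathcal O(1)}$.

**Losses.** The *probe* of a $g$-block consists of its first $\lambda^2$ keys in input order. Let $\mathrm{miss}(\omega)$ be the number of probes disjoint from $S_\omega$, and define
$$c(\omega)=\frac{|S_\omega|+g\cdot\mathrm{miss}(\omega)}{2s}\in[0,1].$$
Under a uniform option, each name is sampled with probability $1/\lambda$. For $j\ne j'$, we have $P_j(\xi)=P_{j'}(\xi)$ with probability at most $(\log n)/p\le\lambda^{-2}$. For every other $\xi$, the two names are sampled independently. Their indicators therefore have covariance at most $\lambda^{-3}$.

The number of sampled keys in a probe thus has mean $\lambda$ and variance at most $\lambda+\lambda^4\lambda^{-3}=2\lambda$. By Chebyshev's inequality, it is zero with probability at most $2/\lambda$. Hence the mean of $c$ is at most $3/(2\lambda)$.

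**Procedure.** Sort $S_\omega$ by Lemma A.1 and distribute the other keys into its gaps. Sort every gap with more than $4g$ keys by Lemma A.1. Apply Finish, treating each sampled key as its own bin.

A gap with $y>4g$ keys contains at least $y/g-2\ge y/(2g)$ whole $g$-blocks, and all their probes are missed. Such gaps therefore contain at most $2g\cdot\mathrm{miss}(\omega)$ keys in total. This gives the time bound.

Once the $g$-partition is known, test every probe against every option. This takes $(s/g)\lambda^2p^3=s$ table lookups and yields $c$. □

**Lemma A.3.** *There is a procedure that sorts a $b$-block and has $N=n^{o(1)}$ options, with $N$ a power of two. Each $b$-block has a loss table $c:[N]\to[0,1]$ with mean at most $6/\lambda$ such that option $\omega$ takes time $\mathcal O(bU(1+\lambda c(\omega)))$. After a one-time preprocessing of cost $n^{o(1)}$, the sum of the tables of any $j$ processed blocks is computable in time $\mathcal O(jb)+n^{o(1)}$.*

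*Proof.* The options are the $b!$ shuffles, each listed once or twice so that $N$ is a power of two. The procedure is Index2Sort. For $y=1,2,4,\dots,b/2$, the first $y$ keys of the shuffle are already sorted. Distribute the next $y$ keys into their gaps, MergeSort these buckets, and merge. The positions used in each round are tabulated in input order.

Let $A$ range over the buckets of all rounds. These buckets are disjoint, and $\log b\le\lambda$. Sorting them therefore costs $\mathcal O(\kappa)$, where
$$\kappa=\min\Big(b\lambda,\ \sum_A|A|^2\Big).$$
Everything else costs $\mathcal O(bU)$. Set $c(\omega)=\kappa/(b\lambda)$.

Under a uniform shuffle, the keys in two given positions of round $y$ share a bucket with probability $2/(y+2)$. That round contributes at most $y+2y(y-1)/(y+2)\le3y$ to $\mathbb E\sum_A|A|^2$, so the total is at most $3b$. Repeating options at most doubles the mean, which gives $6/\lambda$.

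The table $c$ depends only on the order type of the block, which we encode as an integer below $b^b=n^{o(1)}$. Precompute $c$ for all order types. The type of a processed block is read off in time $\mathcal O(b)$. To sum the tables, count the blocks of each type and form the weighted sum. □

*Proof of Theorem 3.1.* Steps ① and ③ use $\mathcal O(1)$ rounds of Lemma A.1, because $n\le s^2$ and $g\le b^9$. They cost $\mathcal O(nU)$.

For each of steps ② and ④, apply Theorem 3.4 with $\delta=1/\lambda$. In both steps $N/\delta=n^{o(1)}$. For a sufficiently small absolute constant $\gamma$, both $T$ and the scheduler's operation count are then at most $n^{1/4}$.

The number of blocks is a power of two exceeding $T$. Divide the blocks into $T$ jobs of equally many consecutive blocks. All blocks of a job use the same option, and the job's loss table is the average of their tables. Lemmas A.2 and A.3 supply this table after the job has been processed, at total extra cost $\mathcal O(n)$. All losses have a common denominator $n^{\mathcal O(1)}$, so the scheduler's arithmetic fits in $\mathcal O(1)$ words.

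The input to step ② is the $s$-partition, and the input to step ④ is the $b$-partition. Neither depends on the seed. In each step, therefore, all seeds face the same loss tables, as Theorem 3.4 requires. Let $w_a'$ and $w_a''$ be the weights for the two steps. Step ② takes time
$$\mathcal O\Big(nU\Big(1+\frac\lambda T\sum_i c_i(\omega_{a,i})\Big)\Big)=\mathcal O\big(nU(1+\lambda w'_a)\big).$$
The same bound holds for step ④ with $w_a''$. Take $w_a=(w_a'+w_a'')/2$. □

### A.2 Proof of Theorem 3.2

All inputs in this section have distinct keys.

**Lemma A.4.** *Under the assumptions of Theorem 3.2, every deterministic opaque algorithm has $L$-cost $\Omega(nL\log\log n)$ on some input.*

*Proof.* Let $D=2^{L+2}\lceil\log n\rceil$, and let $h$ be the largest integer with $D^{4^h}\le n$. Then $h\ge(\varepsilon/2-o(1))\log\log n$. Put $n_j=D^{4^{h-j}}$ for $0\le j\le h$.

**The tree.** Consider an infinite ordered tree. A node whose depth is divisible by $L$ is *wide* and has children $1,2,3,\dots$. Every other node has two children. All keys start at the root and only move downward. For $j<h$, a node at depth $jL+1$ is *full* if its subtree holds $n_{j+1}$ keys. No other node is ever full.

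Two keys are *related* if they share a node or one sits at an ancestor of the other's node. Unrelated keys are ordered from left to right. This is a partial order that only grows, and each of our answers will hold in all its linear extensions.

Two related keys occur in either order in some linear extension. Hence the keys of an index are pairwise unrelated when it is built, and they remain so. For the same reason, all keys are pairwise unrelated when the algorithm stops.

**The adversary.** The operation $\mathrm{Push}(z,S)$ moves $z$ to the leftmost child that is not full and whose subtree has no key of $S$. If there is no such child, which can happen only at a binary node, it moves $z$ to the left child.

On a query of $x\notin S$ in the index on $S$, repeat the following while $x$ is related to a key of $S$:

- If some $y\in S$ sits at or above the node of $x$, perform $\mathrm{Push}(y,\{x\})$.
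- Otherwise, perform $\mathrm{Push}(x,S)$.

Then answer according to the left-to-right order. A query with $x\in S$ needs no push. A comparison of $x$ with $y$ is treated as a query with $S=\{y\}$.

When the first case occurs, $y$ is the only key of $S$ related to $x$. After its push, the loop ends immediately or after one push of $x$. A push of $x$ from a wide node also ends the loop. A query thus causes at most $L+1$ pushes, and a comparison at most two. The cost is therefore at least half the sum of the final depths.

Let $B$ be the total length of all indexed arrays. We may assume $B\le n\log n$, since otherwise the cost is already large enough.

**Few children are partly filled.** Call a node *occupied* if its subtree contains a key at the end. Let $v$ be an occupied node at depth $jL$ with $j<h$. Let $v_1,\dots,v_e$, from left to right, be its occupied children that never become full. Let $B_v$ be the sum, over all indexes, of the number of their keys that end in the subtree of $v$.

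For $i\ge3$, consider the first push into $v_i$. It skipped $v_1,\dots,v_{i-1}$, so its second argument $S_i$ had keys in all those subtrees. In particular $|S_i|\ge2$, so $S_i$ is an index.

At that moment, $S_i$ had no key at or above $v$ and none in the subtree of $v_i$. It therefore never has a key in that subtree, and so it differs from $S_{i'}$ for every $i'>i$. Consequently $B_v\ge\sum_{i=3}^e(i-1)$, which gives
$$e\le2+\sqrt{2B_v}.$$

**Most keys end deep.** Let $V_j$ and $W_j$ count the occupied nodes at depths $jL$ and $jL+1$. At most $n/n_{j+1}$ of the latter are full, and $\sum_v B_v\le B$ over depth $jL$. By the Cauchy–Schwarz inequality,
$$W_j\le\frac n{n_{j+1}}+2V_j+\sqrt{2BV_j},\qquad V_{j+1}\le2^{L-1}W_j .$$
We claim that $V_j\le2^Ln/n_j$ for all $j\le h$. This holds for $V_0=1$. If it holds for some $j<h$, put $y=n_{j+1}\ge D$, so that $n_j=y^4$. Then
$$W_j\le\frac ny\Big(1+\frac{2^{L+1}}{y^3}+\frac{\sqrt{2^{L+1}\log n}}{y}\Big)\le\frac{2n}y,$$
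which proves the claim for $j+1$.

The number of occupied nodes at depths $1,\dots,hL$ is thus at most
$$\sum_{j<h}2^LW_j\le\frac{2^{L+2}n}{D}\le\frac n2.$$
At the end, the keys sit at distinct nodes other than the root. At least $n/2$ of them have depth above $hL$, so the cost is at least $nhL/4$. □

*Proof of Theorem 3.2.* We prove the two terms of each bound separately and take the larger.

**The term $nL$.** Since $L\le\log n$, an operation of cost $c$ has at most $(n+1)^{c/L}$ outcomes. By induction on the decision tree, a deterministic algorithm finishes within cost $nL/2$ on at most $(n+1)^{n/2}\le2^{-n}n!$ input orders. A union bound gives this term in part 1. Fixing the coins and averaging over a uniform input order gives it in part 2.

**Part 1.** Run the $k$ algorithms side by side until one finishes. Always perform the pending operation that leaves its algorithm with the smallest cumulative cost. The total cost is at most $k$ times the least of the $k$ individual costs. Apply Lemma A.4 to this combined algorithm.

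**Part 2.** Let $E$ be the largest expected cost over all inputs. Call a partial run *$\tau$-short* if
$$(1+\text{cost})\,2^{\text{flips}}\le\tau.$$
On a fixed input, the coin strings of the maximal $\tau$-short partial runs are prefix-free. By Kraft's inequality, simulating all of them costs at most $\tau$.

By Jensen's inequality, $\mathbb E[\log(1+\text{cost})+\text{flips}]\le\log(1+E)+r$. Some complete run is therefore $2^r(1+E)$-short. Trying $\tau=1,2,4,\dots$ gives a deterministic opaque algorithm of cost at most $4\cdot2^r(1+E)$. Apply Lemma A.4. □

### A.3 Proof of Proposition 3.3

Classify the input positions by the set of listed shuffles that send them to the first half. There are at most $\sqrt n$ classes. Choose distinct keys so that each class has consecutive ranks.

For each listed shuffle, the second half is a union of classes, and each such class lies in one bucket. At most $\sqrt n$ buckets thus hold at least $n/2$ keys. By convexity of $y\log y$, MergeSort spends $\Omega(n\log n)$ time on them. □

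## B A GENERAL SCHEDULER: PROOF OF THEOREM 3.4

Set
$$R=\frac{2M}{\delta},\quad K=R^2,\quad \ell=\frac{2N}{\delta^3},\quad k=K\ell,\quad m=4k^2(2k^2+1).$$
Let $q$ be the least power of two that is at least $2\ell m/\delta$, and let $T=Kq^3$. Arithmetic tables for $\mathbb F_q$ and $\mathbb F_R$ are constructed by exhaustive search. Below, "polynomial time" means $(NM/\delta)^{\mathcal O(1)}$ operations.

Divide the jobs into $K$ groups, and index the jobs of each group by $(\xi,\alpha,\beta)\in\mathbb F_q^3$. Fix a map $\psi:\mathbb F_q\to[N]$ whose fibers have equal size.

A *plan* is a string $u\in\{0,1\}^m$, also read as the coefficients of a polynomial over $\mathbb F_q$ of degree less than $m$. It assigns the option $\psi(\alpha u(\xi)+\beta)$ to job $(\xi,\alpha,\beta)$. Its *excess* on a group is the average of $c_i(\omega)-\mu_i$ over the jobs of that group, where $\omega$ is the assigned option. The plan is *bad* for the group if its excess is greater than $2\delta$.

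**Lemma B.1.** *At most $\ell$ plans are bad for a group. They can be listed from its loss tables in polynomial time.*

*Proof.* For $\xi,y\in\mathbb F_q$, define
$$e_\xi(y)=\mathbb E_{\alpha,\beta}\big[c_{\xi,\alpha,\beta}(\psi(\alpha y+\beta))-\mu_{\xi,\alpha,\beta}\big]\le1 .$$
On the uniform probability space $\mathbb F_q^2\times[N]$, consider the functions
$$\phi_y(\alpha,\beta,\omega)=N\cdot\mathbf 1[\psi(\alpha y+\beta)=\omega]-1 .$$
Each has squared norm $N-1$. They are orthogonal, because $\alpha y+\beta$ and $\alpha y'+\beta$ are independent and uniform for $y\ne y'$.

The number $e_\xi(y)$ is the inner product of $\phi_y$ with the function $(\alpha,\beta,\omega)\mapsto c_{\xi,\alpha,\beta}(\omega)$, whose norm is at most $1$. Bessel's inequality gives $\sum_y e_\xi(y)^2\le N$. Hence the set
$$P=\{(\xi,y):e_\xi(y)>\delta\}$$
has at most $qN/\delta^2$ points.

The excess of $u$ is $\mathbb E_\xi\,e_\xi(u(\xi))\le\delta+\Pr_\xi[(\xi,u(\xi))\in P]$. The graph of a bad plan therefore meets $P$ in more than $\delta q$ points.

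By Gaussian elimination, find a nonzero $H\in\mathbb F_q[X,Y]$ that vanishes on $P$ and satisfies $\deg_XH<\delta q/2$ and $\deg_YH\le\ell$. It exists because there are $(\ell+1)\delta q/2>|P|$ coefficients.

For a bad plan $u$, the polynomial $H(X,u(X))$ has more than $\delta q$ roots and degree less than $\delta q/2+\ell m\le\delta q$. It is therefore zero, and $Y-u(X)$ divides $H$. At most $\ell$ polynomials $u$ have this property.

The algorithm of Roth & Ruckenstein (2000) finds all $u$ of degree less than $m$ with $H(X,u(X))=0$. With univariate roots found by exhaustive search, it is deterministic and takes time polynomial in $q$, $m$ and the degrees of $H$. Test each candidate directly. □

**Owners and Beating.** A *rule* is a triple $(o,J,\mathcal F)$. Here $o\in[M]$ is the owner, $J\in[m]^k$ is a sequence of bit positions, and $\mathcal F\subseteq\{0,1\}^k$ has at most $k$ members. Since $k\ge\max(8,M)$, a rule can be encoded in
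$$\log M+k\lceil\log m\rceil+k(k+1)\le4k^2$$
bits.

View a plan as $2k^2+1$ rows of $4k^2$ bits. The plan $u$ is *valid* if a majority of its rows are identical and encode a rule. We denote this rule by $(o_u,J_u,\mathcal F_u)$, and we put $f(u,v)=\mathbf 1[v|_{J_u}\in\mathcal F_u]$. For valid plans with different owners, $u$ *beats* $v$ if
$$f(u,v)\oplus f(v,u)=\mathbf 1[o_u<o_v].$$
Exchanging $u$ and $v$ preserves the left side and flips the right side. Thus exactly one of the two plans beats the other.

**Lemma B.2.** *Let $V$ be a set of at most $k$ valid plans, none owned by $a$. A valid plan owned by $a$ that beats all of $V$ can be found in polynomial time.*

*Proof.* The positions in the sequences $J_v$, for $v\in V$, lie in at most $k^2$ rows. Set these rows of $u$ to zero. This fixes $f(v,u)$ for every $v\in V$.

Next choose $J$ so that the restrictions $v|_J$ are distinct for $v\in V$. To do so, while two restrictions agree, add a position at which those two plans differ. Each addition increases the number of distinct restrictions, so fewer than $k$ positions suffice. Pad $J$ to length $k$ and put
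$$\mathcal F=\{v|_J: v\in V,\ f(v,u)\oplus\mathbf 1[a<o_v]=1\}.$$
Write the rule $(a,J,\mathcal F)$ into all remaining rows of $u$. These rows form a majority, so $u$ is valid and has this rule. By the choice of $\mathcal F$, it beats every $v\in V$. □

*Proof of Theorem 3.4.* **The strategies.** Identify the groups with the pairs $(y,z)\in\mathbb F_R^2$, and the seeds with distinct elements of $\mathbb F_R$. Number the field elements $0,\dots,R-1$. The *$a$-label* of the group $(y,z)$ is the number of $y+az$.

Strategy $a$ visits the groups in non-decreasing order of $a$-label. Before each group, let $V$ consist of the valid plans with other owners that are bad for some previously visited group. By Lemma B.1, this set is known and $|V|\le K\ell=k$. The strategy plays the plan given by Lemma B.2. All of this takes polynomial time.

**Two strategies share few failures.** Fix the loss tables. Let $\mathcal B_a$ be the set of groups on which strategy $a$ plays a bad plan, and let $a\ne a'$.

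Suppose that $G,G'\in\mathcal B_a\cap\mathcal B_{a'}$, that $a$ visits $G$ first, and that $a'$ visits $G'$ first. Let $u$ be the plan of $a$ on $G'$, and let $v$ be the plan of $a'$ on $G$. Since $v$ is bad for $G$, the plan $u$ beats $v$. Since $u$ is bad for $G'$, the plan $v$ beats $u$. This is impossible.

Both strategies therefore visit $\mathcal B_a\cap\mathcal B_{a'}$ in the same order, and both labels are non-decreasing along this order. The pair $(y+az,\,y+a'z)$ determines $(y,z)$, so the sum of the two labels strictly increases. It follows that
$$|\mathcal B_a\cap\mathcal B_{a'}|<2R.$$

**The weights.** Let $w_a$ be the fraction of groups that belong to $\mathcal B_a$ and to no other $\mathcal B_{a'}$. Then $\sum_a w_a\le1$, and
$$\frac{|\mathcal B_a|}K\le w_a+\frac{2RM}{R^2}=w_a+\delta .$$
The excess of strategy $a$ is at most $1$ on each group of $\mathcal B_a$ and at most $2\delta$ on every other group. Its average excess is therefore at most $3\delta+w_a$. □
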